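# NEARLY INSTANCE-OPTIMAL SECANT CONTINUATION FOR UNDERDETERMINED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many function values are needed to compute, with a guarantee, the solution set of $n$ equations in $n+m$ unknowns. We assume exact arithmetic, a known Lipschitz bound for the Jacobian, and one solution at which the Jacobian is given. A predictor-corrector algorithm based on a multilevel least-change pseudo-inverse update is shown to follow any compact regular solution arc, or to cover any compact regular component, without evaluating another Jacobian. For every smooth system having zero as a regular value, its evaluation count exceeds the size of the smallest certificate for that system by at most a factor $O((m+\log n)\log\log n)$. In this comparison the certificate may use forward and adjoint derivatives, but must be valid for a Lipschitz bound $O(\log^{3/2}n)$ times larger. On an arc, the count is bounded, up to logarithms, by the Lipschitz bound times the integral of the trace norm of the Jacobian's pseudo-inverse. For Gaussian polynomial systems in the unit ball, the mean of this integral is only $O(\log n)$ times the mean of the integral that governs the number of full Jacobians needed.

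**Key words.** underdetermined systems, least-change secant updates, pseudo-inverse update, certified continuation, solution manifolds, instance optimality

**AMS(MOS) subject classifications.** 65H10, 65H20, 65Y20

**1. Introduction.** We first fix notation. Throughout, $n,m\ge1$ and $\bar n=n+m$. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and the superscript "+" marks a pseudo-inverse. Open and closed balls are $B(x,r)$ and $B[x,r]$. For a map $F$ from $\Omega\subseteq\mathbf R^{\bar n}$ to $\mathbf R^n$, the singular values of $F'(x)$ are listed in *increasing* order, $\sigma_1(x)\le\dots\le\sigma_n(x)$. A zero $x$ of $F$ is *regular* if $\sigma_1(x)>0$.

Where $F'(x)$ has rank $n$, a basis $T$ of its null space is *positive* if $\det\begin{bmatrix}F'(x)\\T^T\end{bmatrix}>0$. This orients the manifold of regular zeros. If $m=1$, then $\tau(x)$ is the positive unit null vector, and the *zero curve* from a regular zero $x_0$ is the solution of $\xi'(s)=\tau(\xi(s))$, $\xi(0)=x_0$. We put
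$$L=\lfloor\log_2n\rfloor+1,\qquad \nu=5+\lceil\tfrac12\log_2L\rceil .$$
The letter $C$ stands for absolute constants, which we have not tried to make small. All arithmetic is exact.

PROBLEM 1.1. *Given a regular zero $x_0$ of $F$ and the matrix $F'(x_0)$, use values of $F$ to compute a guaranteed approximation of one of the following sets $M$.*

*Arc case: $m=1$ and $M=\xi([0,s_*])$, where $\xi$ is injective on $[0,s_*]$.*

*Component case: $M$ is the connected component of $F^{-1}(0)$ containing $x_0$.*

HYPOTHESIS 1.2. *$F$ is differentiable on an open convex set $\Omega$, and $\gamma>0$ is a known constant such that*

*(i) $|F'(x)-F'(y)|\le\gamma|x-y|$ for $x,y\in\Omega$;*

*(ii) $M$ is compact, and each $y\in M$ satisfies $\sigma_1(y)>0$ and $B(y,\sigma_1(y)/\gamma)\subseteq\Omega$.*

The last inclusion can be arranged by increasing $\gamma$. No lower bound for $\sigma_1$ is assumed to be known. By (i), each $\sigma_j$ is $\gamma$-Lipschitz.

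Walker and Watson [23] proved local convergence of normal flow and augmented Jacobian iterations that use the nonsquare secant updates of Bourji and Walker [5]. Later local results include [15] and [16], and the use of updates along a curve goes back to Georg [8]; see also [1, Ch. 7]. Local theorems describe one sequence of corrector steps started from a good matrix. They do not show that the matrix stays good along the curve, or that the computed points stay on the right branch.

At the end of [23], Walker and Watson ask how efficiency trades against reliability. They also ask for an update that takes in tangent information, favors no set of columns, and keeps the iterates under control. Earlier in that paper they set aside one candidate that favors no columns, the least-change *pseudo-inverse* update, because it appears to lack bounded deterioration.

We show that this update, applied in suitably chosen directions, gives a reliable method whose cost is close to the least possible on each individual system. That cost depends on all the singular values of the Jacobian. For $\beta>0$, let $P_j(\beta)$ be the largest number of points $y\in M$ for which the balls $B(y,\sigma_j(y)/\beta)$ are pairwise disjoint, and set
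$$Q(\beta)=\max_{1\le j\le n}\,j\,(P_j(\beta)-1).\tag{1.1}$$
Informally, one must spend $j$ evaluations on every ball of radius $\sigma_j/\gamma$, and this is nearly enough.

In §2 we give the algorithm, prove that it is reliable, and bound its number $N$ of evaluations in terms of $Q$. In the arc case we also obtain $N\le C\nu(1+L^{3/2}\gamma\,\mathcal T)$, where
$$\mathcal T=\int_M\sum_{j=1}^n\frac{ds}{\sigma_j},\qquad \mathcal C=\int_M\frac{ds}{\sigma_1}.\tag{1.2}$$
Here $\gamma\mathcal C$ is the analogue of Shub's condition length [19]. Certified trackers such as those of [4], [10], [14] work with a full Jacobian at every step. With finite differences, $\gamma\mathcal C$ such steps cost about $n\gamma\mathcal C$ function values. Since $\mathcal C\le\mathcal T\le n\mathcal C$, our bound is at worst larger by logarithmic factors, and it can be smaller by nearly a factor $n$.

Several ingredients have precedents. Shroff and Keller [18] give special treatment to a small critical subspace during continuation. Lazy updating of an inverse originates with Karmarkar [13], and multilevel forms are used in [12]. Covering a manifold by tangent discs follows Rheinboldt [17] and Henderson [11]. The closest global bounds for quasi-Newton path following that we know of are those of Vladu [22] and of Gondzio and Sobral [9], which concern central paths of convex programs. The algorithm here needs no symmetry or convexity.

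In §3 we define $N_*(\gamma')$, the least number of queries that pin down $M$ among all maps whose Jacobian has Lipschitz bound $\gamma'$. These queries may be chosen with full knowledge of $F$. Our main result, Theorem 3.3, states that if $F$ satisfies Hypothesis 1.2, is smooth, and has zero as a regular value, then
$$N_*(\gamma)\le N\le C\nu(m+L)\bigl(1+N_*(\Lambda\gamma)\bigr),\qquad\Lambda=66000\,L^{3/2}.\tag{1.3}$$
The result is aimed at $m$ small compared with $n$, since the effect of enlarging $\gamma$ grows exponentially with $m$. Instance-wise bounds of this kind are known for certified Lipschitz optimization [3], [24]. The lower bounds of [6] are for Newton continuation sequences, and those of [7] are worst-case bounds for one linear system. We know of no earlier instance-wise result for continuation from function values.

In §4 we evaluate the bounds on examples, including random systems. The estimates that sustain the algorithm are collected in the Appendix.

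**2. The multilevel pseudo-inverse algorithm.** Let $K\in\mathbf R^{\bar n\times n}$, let $W\in\mathbf R^{n\times d}$ have orthonormal columns, and let $S\in\mathbf R^{\bar n\times d}$. The matrix nearest to $K$ in the Frobenius norm that maps $W$ to $S$ is
$$K_+=K+(S-KW)W^T.\tag{2.1}$$
This is the pseudo-inverse update of [23, §2], applied once for each column of $W$. The difficulty noted there concerns $K-F'(x)^+$. We control $I-F'(x)K$ instead. For any $J\in\mathbf R^{n\times\bar n}$,
$$I-JK_+=(I-JK)(I-WW^T)+(W-JS)W^T .$$
Thus if $JS\approx W$, the error is removed on the range of $W$ and is unchanged on its orthogonal complement.

For a unit vector $w$, the error $(I-F'(x)K)w$ changes with $x$ at a rate of at most $\gamma|Kw|$. Directions that $K$ magnifies must therefore be refreshed often, and the others seldom. We sort directions into $L$ levels accordingly. For $0\le i<L$, *level $i$* of a matrix with $n$ columns is the block of columns $j$ with $2^i\le j<2^{i+1}$. We mark it by a superscript $i$.

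*State $k$* of the algorithm consists of a point $x_k$, a matrix $T_k\in\mathbf R^{\bar n\times m}$ with orthonormal columns, a matrix $K_k\in\mathbf R^{\bar n\times n}$, an orthogonal matrix $W_k\in\mathbf R^{n\times n}$, and the number $\ell_k\in\{1,\dots,L\}$ of levels refreshed at $x_k$. With $\theta=1/(100L)$ and $\epsilon=2^{-\nu}\le1/(32\sqrt L)$, define
$$\mu_k^i=\sqrt L\,\max_{i'\ge i}|K_kW_k^{i'}|,\qquad r_k^i=\frac{\theta}{\gamma\mu_k^i},\qquad\mu_k=\mu_k^0,\qquad h_k=r_k^0,$$
$$B_k=B[x_k,4h_k],\qquad D_k=\{x_k+T_ku:|u|\le2h_k\}.$$

Products with $F'(x)$ are replaced by secant quotients. Since
$$\left|\frac{F(x+av)-F(x)}{a}-F'(x)v\right|\le\frac{\gamma a|v|^2}{2}\qquad(a>0),$$
one evaluation per column of $S$ gives $F'(x)S$ to any prescribed accuracy, once $F(x)$ is known. Given $x$, $K$ and $Y\in\mathbf R^{n\times d}$, we define $\operatorname{solve}(Y)=S^{(\nu)}$, where
$$S^{(0)}=0,\qquad S^{(t+1)}=S^{(t)}+K(Y-Y^{(t)}),\tag{2.2}$$
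and $Y^{(t)}$ is formed from secant quotients so that $|Y^{(t)}-F'(x)S^{(t)}|\le2^{-t}|Y|/5$. This takes at most $\nu d$ evaluations.

ALGORITHM 2.1. *Put $K_0=F'(x_0)^+$ and $\ell_0=L$. Let $T_0$ be a positive orthonormal basis of the null space of $F'(x_0)$, and let the columns of $W_0$ be left singular vectors for $\sigma_1(x_0),\dots,\sigma_n(x_0)$. For $k=1,2,\dots$, do the following.*

1. *(Predictor.) Choose $p<k$ and $z\in D_p$ by one of two rules, fixed for the whole run.*
   - *Tracking rule, for the arc case: $p=k-1$ and $z=x_p+h_pT_p$.*
   - *Covering rule, for the component case: take any $p$ and $z$ with $|z-x_q|>h_q/2$ for all $q<k$. If there are none, stop.*
2. *(Corrector.) Put $z^{(0)}=z$, $z^{(t+1)}=z^{(t)}-K_pF(z^{(t)})$, and $x_k=z^{(\nu)}$. In steps 3 and 5, (2.2) is used with $x=x_k$ and $K=K_p$, and all secant steps have length at most $h_p$.*
3. *(Tangent.) Form $Y$ from secant quotients so that $|Y-F'(x_k)T_p|\le\epsilon\theta/\mu_p$. Let $T_k$ be the orthonormal polar factor of $T_p-\operatorname{solve}(Y)$.*
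4. *(Level.) Let $\ell_k$ be the least $i\in\{1,\dots,L-1\}$ for which some $q<k$ satisfies $\ell_q>i$ and $|x_k-x_q|\le r_q^i$, and select such a $q$. If there is no such $i$, put $\ell_k=L$ and $q=p$.*
5. *(Update.) Let $W$ consist of levels $0,\dots,\ell_k-1$ of $W_q$, and put*
$$S=(I-T_kT_k^T)\operatorname{solve}(W),\qquad K_k=K_q+(S-K_qW)W^T .$$
*Choose an orthogonal $V$ such that the columns of $SV$ are orthogonal and of nonincreasing length. Obtain $W_k$ from $W_q$ by replacing $W$ with $WV$.*

All choices are made by fixed rules from the computed data. No column of $F'$ plays a special role. The next theorem shows that the output can be trusted without knowing in advance that the solution set is regular.

THEOREM 2.2. *Let Hypothesis 1.2(i) hold, let $x_0$ be a regular zero, and consider Algorithm 2.1 as long as the balls $B_k$ lie in $\Omega$. Put $\beta_1=300L^{3/2}\gamma$. For $x\in B_k$ and every level $i$,*
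$$|I-F'(x)K_k|\le\frac14,\qquad r_k^i\ge\frac{\sigma_{2^i}(x)}{\beta_1},\qquad h_k\le\frac{4\theta\sigma_1(x)}{3\gamma}=\frac{4\sqrt L\,\sigma_1(x)}{\beta_1}.\tag{2.3}$$
*The component $Z$ of $F^{-1}(0)$ through $x_0$ contains points $y_k$ with $|x_k-y_k|\le\theta h_k$, and the following hold.*

*(i) Under the tracking rule, $y_k=\xi(s_k)$, where $s_0=0$ and $|s_{k+1}-s_k-h_k|\le22\theta h_k$. For $0\le\alpha\le1$, the point $\xi(s_k+\alpha(s_{k+1}-s_k))$ lies in $B_k$ and within $44\theta h_k$ of $x_k+\alpha(x_{k+1}-x_k)$.*

*(ii) If the covering rule stops, then $Z$ is compact and consists of regular zeros. Each point of $Z$ is within $10\theta h_k$ of some disc $D_k$, and each point of $D_k$ is within $7\theta h_k$ of $Z\cap B_k$.*

*Proof.* The bounds (2.3) and the points $y_k$ are supplied by Proposition A.3 and Theorem A.5. For $k\ge1$, the point $y_k$ is the limit of the corrector iteration that produced $x_k$.

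(i) Write $h=h_k$ and $t=T_k$. Assume inductively that $y_k=\xi(s_k)$ and $t^T\tau(x_k)>0$. On $B_k$, (A.3) gives $|F'(x)t|\le5\theta/\mu_k$, while $\sigma_1(x)\ge3/(4\mu_k)$. The sine of the angle between $t$ and $\tau(x)$ is thus at most $20\theta/3$, and by continuity $|\tau(x)-t|\le7\theta$ on $B_k$. Hence, for $0\le u\le2h$, the point $\xi(s_k+u)$ is defined, lies in $B_k$, and satisfies
$$|\xi(s_k+u)-x_k-ut|\le15\theta h .$$
By Proposition A.4, both $x_{k+1}$ and $y_{k+1}$ are within $7\theta h$ of $x_k+ht$. Therefore
$$|\xi(s_k+u)-y_{k+1}-(u-h)t|\le22\theta h .$$
It follows that $\tau(x_k)^T(\xi(s_k+u)-y_{k+1})$ vanishes for some $u\in[0,2h]$. For this $u$, Proposition A.1(i), applied at $x_k$, gives $\xi(s_k+u)=y_{k+1}$. Hence $|u-h|\le22\theta h$. The distance between corresponding points of the arc and the segment is at most $(15+22+7)\theta h$.

Finally, the proof of Theorem A.5 shows that $T_{k+1}$ is a positive multiple of a vector within $15\theta$ of $t$. So $T_{k+1}^T\tau(x_{k+1})>0$, which completes the induction.

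(ii) Let $y$ be a zero with $|y-x_k|\le2h_k$. By Proposition A.4 there is $z\in D_k$ with $|y-z|\le10\theta h_k$. Since the algorithm has stopped, $|z-x_q|\le h_q/2$ for some $q$. Then $z\in B_k\cap B_q$, so $h_k\le4\sqrt L\,h_q$ by (2.3), and
$$|y-x_q|\le(\tfrac12+40\theta\sqrt L)h_q<h_q .$$
Thus the open set $\bigcup_kB(x_k,h_k)$ and the compact set $\bigcup_kB[x_k,2h_k]$ contain the same zeros. These zeros form an open and closed subset of $F^{-1}(0)$ containing $x_0$, so they include $Z$. The assertions now follow from (2.3), Proposition A.4, and the last statement of Theorem A.5. □

Let $N$ be the number of evaluations of $F$. In the component case we count until the algorithm stops. In the arc case we count until the corrector has produced the first $x_k$ with $s_k>s_*$.

THEOREM 2.3. *Under Hypothesis 1.2, Algorithm 2.1 covers $M$ in the component case and passes the end of $M$ in the arc case. In both cases*
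$$N\le C\nu(m+L)\bigl(1+Q(\beta_0)\bigr),\qquad\beta_0=3000L^{3/2}\gamma .$$

*Proof.* If $y_k\in M$, then $B_k\subseteq B[y_k,5h_k]\subseteq\Omega$ by Proposition A.3 and Hypothesis 1.2(ii). So Theorem 2.2 applies to every state that is counted.

Let $n_i$ be the number of these states with $k\ge1$ and $\ell_k>i$. State $k$ costs at most $(\nu+1)(1+m+d)$ evaluations, where $d\le\sum_{i<\ell_k}2^i$ is the number of columns of $W$. Allowing for the last corrector on an arc, we have
$$N\le(\nu+1)\Bigl(1+(m+1)n_0+\sum_{i=0}^{L-1}2^in_i\Bigr).\tag{2.4}$$

Suppose that $q<k$ and $\ell_q,\ell_k>i$, and that either $i\ge1$ or the covering rule is in use. Write $\sigma=\sigma_{2^i}$ and $e=|y_k-y_q|$. If $i\ge1$, step 4 gives $|x_k-x_q|>r_q^i$, whence $e\ge(1-\theta)r_q^i-\theta h_k$. If $i=0$, the covering rule and Proposition A.4 give $e\ge(\frac12-\theta)h_q-7\theta h_p$, where $p$ is the index chosen in step 1 for state $k$. In both cases (2.3), applied at $y_q$ and $y_k$, yields
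$$\beta_1e\ge0.49\,\sigma(y_q)-0.28\,\sigma(y_k)\ge0.21\,\sigma(y_q)-0.28\,\gamma e .$$
Since $\gamma\le\beta_1/300$, we get $\sigma(y_q)\le4.8\beta_1e$, and so
$$\sigma(y_q)+\sigma(y_k)\le10\beta_1e=\beta_0|y_k-y_q| .\tag{2.5}$$

The balls $B(y_k,\sigma(y_k)/\beta_0)$ with $\ell_k>i$ are therefore disjoint. State $0$ is among them, so $n_i\le P_{2^i}(\beta_0)-1$ and $2^in_i\le Q(\beta_0)$. In particular, the covering rule stops.

It remains to bound $n_0$ under the tracking rule. On $B_k$ we have $\sigma_1\le\beta_1h_k$, and $s_{k+1}-s_k\ge0.78h_k$. So each step within $M$ contributes at least $1/(2\beta_1)$ to $\mathcal C$. With Proposition A.6, this gives
$$n_0\le2\beta_1\mathcal C\le4P_1(\beta_0)\le4(1+Q(\beta_0)).\tag{2.6}$$
Substitution in (2.4) completes the proof. □

On an arc one need not store every state. In the *short-memory* variant, step 4 tests for each $i$ only the most recent $q$ with $\ell_q>i$. At most $L$ states are then kept.

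COROLLARY 2.4. *In the arc case, under Hypothesis 1.2, Algorithm 2.1 and its short-memory variant both satisfy Theorem 2.2(i) and*
$$N\le C\nu\,(1+L^{3/2}\gamma\,\mathcal T).\tag{2.7}$$
*After an $O(n^3)$ start, the arithmetic of the short-memory variant is $O(n^2)$ times the right side of (2.7), if a singular value decomposition with $d$ columns is charged the usual $O(nd^2)$ operations.*

*Proof.* The Appendix does not use the minimality of $\ell_k$ in step 4, so Theorem 2.2 holds for both variants. In both, (2.5) holds for *consecutive* indices $q<k$ with $\ell_q,\ell_k>i\ge1$. The arc from $y_q$ to $y_k$ then begins with a piece of length $\sigma_{2^i}(y_q)/\beta_0$ on which $\sigma_{2^i}\le2\sigma_{2^i}(y_q)$. Hence
$$n_i\le2\beta_0\int_M\frac{ds}{\sigma_{2^i}} .$$
By (2.6) this also holds for $i=0$. Since $\sum_i2^i/\sigma_{2^i}\le2\sum_j1/\sigma_j$, (2.7) follows from (2.4). A step that refreshes $d$ columns takes $O(\nu n^2d)$ operations, which gives the last assertion. □

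**3. The size of a certificate.** We now allow more informative evaluations. A *query* is a triple $(x,w,u)\in\Omega\times\mathbf R^{\bar n}\times\mathbf R^n$, and its *answer* is
$$\bigl(F(x),\ F'(x)w,\ F'(x)^Tu\bigr).$$
This includes one forward and one reverse sweep of automatic differentiation. "Smooth" means $C^\infty$.

DEFINITION 3.1. *Fix $\gamma'\ge\gamma$ and a finite list of queries. A smooth map $G:\Omega\to\mathbf R^n$ is an alternative to $F$ if $G'$ is $\gamma'$-Lipschitz, zero is a regular value of $G$, $G(x_0)=0$, $G'(x_0)=F'(x_0)$, and $G$ gives the same answers as $F$. The list is a $\gamma'$-certificate for $M$ if every alternative $G$ has the following property.*

*Arc case: there are continuous nondecreasing functions $a,b$ on $[0,1]$, with $a(0)=b(0)=0$ and $a(1)=s_*$, such that the zero curve $\xi_G$ of $G$ from $x_0$ satisfies*
$$|\xi_G(b(t))-\xi(a(t))|\le\frac{\sigma_1(\xi(a(t)))}{20\gamma'},\qquad0\le t\le1 .$$

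*Component case: each point of the component of $G^{-1}(0)$ through $x_0$ is within $\sigma_1(y)/(20\gamma')$ of some $y\in M$.*

*The least size of a $\gamma'$-certificate is $N_*(\gamma')$. The corresponding number when a query returns $F(x)$ and all of $F'(x)$ is $N_J(\gamma')$.*

The tolerance is a fixed fraction of the usual radius of Newton convergence, so the definition asks for little more than staying on the right branch. If a list is not a certificate, then it cannot distinguish $F$ from a well-posed system whose solution set goes elsewhere. Thus $N_*$ bounds from below the cost on $F$ of any method, deterministic or randomized, that excludes this possibility with certainty.

THEOREM 3.2. *Let Hypothesis 1.2 hold, and let $F$ be smooth with zero as a regular value. For every $\beta\ge\gamma$,*
$$N_*(22\beta)\ge\tfrac13Q(\beta),\qquad N_J(22\beta)\ge P_1(\beta)-1 .$$

*Proof.* Put $\gamma'=22\beta$, and consider a list of fewer than $j(P_j(\beta)-1)/3$ queries. We construct an alternative whose orientation is reversed at one point of $M$, using the standard device of perturbing in a direction orthogonal to the queries.

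*Construction.* At least $P_j(\beta)-1$ of the disjoint balls defining $P_j(\beta)$ miss $x_0$. One of these, say $B(y,r)$ with $r=\sigma_j(y)/\beta$, contains the points of fewer than $j/3$ queries. Let $J=F'(y)$. In the span of the right singular vectors for $\sigma_1(y),\dots,\sigma_j(y)$, choose a unit vector $v$ orthogonal to $x-y$, $w$ and $J^Tu$ for each of these queries $(x,w,u)$. This imposes fewer than $j$ conditions. Note that $|Jv|\le\sigma_j(y)$ and that $v$ is orthogonal to the null space of $J$.

Let $\phi$ be smooth and supported in the open unit ball, with $\phi(0)=1$ and $2|\nabla\phi|+|\nabla^2\phi|\le10$. Such a function is obtained by slightly contracting, mollifying and normalizing $\max(0,1-|x|^2)^3$, whose gradient and Hessian are bounded by $1.72$ and $6$. Put
$$G_\alpha(x)=F(x)-\alpha\,\phi\Bigl(\frac{x-y}{r}\Bigr)\,\bigl(v^T(x-y)\bigr)\,Jv .$$
For $2\le\alpha\le2.05$, the Lipschitz constant of $G_\alpha'$ is at most $\gamma+10\alpha\beta\le21.5\beta$.

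Outside $B(y,r)$, the maps $G_\alpha$ and $F$ agree, as do their Jacobians. At a query point inside the ball, $v^T(x-y)=0$. There $G_\alpha(x)=F(x)$, and $G_\alpha'(x)-F'(x)$ is a multiple of $Jvv^T$. By the choice of $v$, all answers are unchanged.

We next make zero a regular value. Let $X$ consist of $x_0$, $y$ and the query points. At each zero of $F$ in $X$, $\det(G_\alpha'G_\alpha'^T)$ is a polynomial in $\alpha$ that is nonzero at $\alpha=0$. Fix $\alpha\in[2,2.05]$ at which none of these polynomials vanishes. Put
$$\chi(x)=\prod_{z\in X}\bigl(1-e^{-|x-z|^2}\bigr),\qquad G=G_\alpha-\chi c,$$
where $c\in\mathbf R^n$ is a regular value of $G_\alpha/\chi$ on $\Omega\setminus X$. The second derivatives of $\chi$ are bounded, so by Sard's theorem we can take $c$ so small that $G'$ is $\gamma'$-Lipschitz. On $X$ both $\chi$ and $\nabla\chi$ vanish, and off $X$ we have $G=\chi\,(G_\alpha/\chi-c)$. Hence $G$ is an alternative.

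Moreover,
$$G(y)=0,\qquad G'(y)=J(I-\alpha vv^T).$$
So $G'(y)$ has the same null space as $J$, and its least singular value is at least $\sigma_1(y)$. For any basis $T$ of that null space,
$$\det\begin{bmatrix}G'(y)\\T^T\end{bmatrix}=(1-\alpha)\det\begin{bmatrix}J\\T^T\end{bmatrix}.\tag{3.1}$$
Thus $F$ and $G$ induce opposite orientations at $y$. Suppose now that the list is a certificate.

*Arc case.* Put $R=\sigma_1(y)/(4\gamma')$. Since $|y-x_0|\ge r>R$, the arc $M$ has a subarc of length $R/2$ ending at $y$. By Proposition A.1(i), the coordinate $\tau(y)^Tx$ increases along it by at least $0.48R$. On this subarc $\sigma_1\le1.01\sigma_1(y)$, so the tolerance in Definition 3.1 is at most $0.21R$.

The corresponding piece of $\xi_G$ therefore lies in $B[y,R]$, and along it the same coordinate increases by at least $0.06R$. But by (3.1) the positive tangent of $G$ at $y$ is $-\tau(y)$. Proposition A.1(i), applied to $G$, shows that the coordinate decreases along $\xi_G$ throughout $B[y,R]$. This is a contradiction.

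*Component case.* The component $Z_G$ of $G^{-1}(0)$ through $x_0$ lies in the compact set
$$E=\bigcup_{y'\in M}B\Bigl[y',\frac{\sigma_1(y')}{20\gamma'}\Bigr]\subseteq\Omega .$$
So $Z_G$ and $M$ are compact connected oriented $m$-manifolds without boundary.

Let $x\in E$, and let $z$ be a nearest point of $M$ to $x$. The Lipschitz continuity of $\sigma_1$ gives $|x-z|\le\sigma_1(z)/(10\gamma')$, and $x-z$ is orthogonal to the null space of $F'(z)$. If $z'$ is also a nearest point, then $|F'(z)(z'-z)|\le\gamma|z'-z|^2/2$, and so
$$|z'-z|^2=2(x-z)^T(z'-z)\le\frac{\gamma|x-z|}{\sigma_1(z)}\,|z'-z|^2 .$$
This forces $z'=z$. The nearest-point map $\pi:Z_G\to M$ is thus well defined and continuous, and it has a degree.

Let $z$ be $x_0$ or $y$. If $\pi(x)=z$, then $x$ and $z$ are zeros of $G$ within $\sigma_1(z)/(10\gamma')$ of each other, and their difference is orthogonal to the null space of $G'(z)$. Proposition A.1(i), applied to $G$, gives $x=z$. If $z\in Z_G$, then $\pi$ is smooth near $z$, and its derivative at $z$ is the identity on the common tangent space. Computed at $x_0$, the degree is therefore $1$. Computed at $y$, it is $0$ or $-1$, by (3.1). This is a contradiction.

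This proves the first inequality. For the second, take $j=1$ and fewer than $P_1(\beta)-1$ queries. The ball $B(y,r)$ can then be chosen free of query points, so the same construction preserves the full Jacobian at each of them. □

THEOREM 3.3. *Let Hypothesis 1.2 hold, and let $F$ be smooth with zero as a regular value. In both cases of Problem 1.1, the number $N$ of function values used by Algorithm 2.1 satisfies*
$$N_*(\gamma)\le N\le C\nu(m+L)\bigl(1+N_*(\Lambda\gamma)\bigr),\qquad\Lambda=66000\,L^{3/2}.$$

*Proof.* Since $\Lambda\gamma=22\beta_0$, the upper bound follows from Theorems 2.3 and 3.2.

For the lower bound, take the evaluations made by the algorithm as the list of queries, and let $G$ be an alternative with $\gamma'=\gamma$. The algorithm runs identically on $F$ and $G$, so Theorem 2.2 applies to both with the same polygon or discs. In the arc case, corresponding points of $\xi$ and $\xi_G$ are within $88\theta h_k$ of each other. In the component case, each point of $Z_G$ is within $17\theta h_k$ of $M\cap B_k$ for some $k$. By (2.3), $88\theta h_k\le\sigma_1/(20\gamma)$ on $B_k$. So the list is a $\gamma$-certificate. □

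For arcs that do not crowd into small balls, the comparison can be made with the same Lipschitz bound on both sides.

COROLLARY 3.4. *In the arc case of Theorem 3.3, let $\gamma'\ge264\gamma$. Then $N_J(\gamma')\ge\gamma'\mathcal C/396-1$. If every ball of radius $r$ contains at most length $\kappa r$ of $M$, then also*
$$\frac{\gamma'\mathcal T}{396\,\kappa L}-\frac n3\le N_*(\gamma')\le C\nu\,(1+L^{3/2}\gamma'\mathcal T),$$
*and Algorithm 2.1, run with $\gamma'$, meets the upper bound.*

*Proof.* For the lower bounds, use Theorem 3.2 and Proposition A.6 with $\beta=\gamma'/22$. Note that $\mathcal T\le L\max_jj\int_Mds/\sigma_j$, because $\sum_{j\le n}1/j\le L$. For the upper bound, use Corollary 2.4 and the first inequality of Theorem 3.3 with $\gamma'$ in place of $\gamma$. □

**4. Some examples.** The first example shows the influence of $m$. For $u\in\mathbf R^{m+1}$ and $R\ge2\sqrt n$, let
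$$F(u,w_2,\dots,w_n)=\Bigl(\frac{|u|^2-R^2}{2R},\ \sqrt2\,w_2,\ \dots,\ \sqrt n\,w_n\Bigr),$$
and take $\gamma=1$. The solution set is a sphere on which $\sigma_j=\sqrt j$. For fixed $m$ and $\beta\ge1$, $P_j(\beta)$ has order $(R\beta/\sqrt j)^m$. So $Q/P_1$ has order $\sqrt n$ if $m=1$, and is bounded if $m\ge2$. On a surface, one expensive refresh serves enough neighboring discs to pay for itself. This is why step 4 consults all earlier states.

We turn to random curves. For a map $G$ that is continuously differentiable near the closed unit ball of $\mathbf R^{n+1}$, let $\mathcal L$ be the total length of its set of regular zeros in the open unit ball. Let $\mathcal C$ and $\mathcal T$ be the integrals (1.2) over that set.

THEOREM 4.1. *(i) Let $G(x)=F(x)+\delta(a+Ax)/\sqrt n$, where $F$ is any such map into $\mathbf R^n$, $\delta>0$, and $a$ and $A$ have independent standard normal entries. Then*
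$$\mathbb E\,\mathcal T\le\frac{4nL}{\delta}\,\mathbb E\,\mathcal L .$$

*(ii) Let the $n$ components of $G$ be independent centered Gaussian polynomials with covariance $(1+x^Ty)^d$, $d\ge1$ (the Kostlan ensemble). Then*
$$\mathbb E\,\mathcal T\le2560\,L\;\mathbb E\,\mathcal C .$$

*Proof.* Put $\Delta(J)=\det(JJ^T)^{1/2}$. In both cases, $G$ contains an additive Gaussian constant independent of its other terms. Integrating over that constant with the coarea formula gives, for measurable $g\ge0$,
$$\mathbb E\int_{G=0}g(G')\,ds=\int_{|x|<1}p(x)\,\mathbb E\bigl[\Delta(J_x)g(J_x)\bigr]\,dx .\tag{4.1}$$
Here $p(x)$ is the density of $G(x)$ at $0$, and $J_x$ has the law of $G'(x)$ given $G(x)=0$.

Gaussian conditioning shows that the rows of $J_x$ are independent and Gaussian, with covariance $b^2(I+xx^T)^{-1}$. In case (i), $b^2=\delta^2/n$. In case (ii), $b^2=d(1+|x|^2)^{d-1}$ and the rows are centered. In both cases the covariance lies between $b^2I/2$ and $b^2I$.

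Fix $x$, write $J=J_x$, and let $\mathbb E_*$ denote expectation under the law of $J$ reweighted by $\Delta(J)/\mathbb E\Delta(J)$. We claim that
$$\mathbb E_*\sigma_j^{-2}\le\frac{16n}{b^2j^2}.\tag{4.2}$$
Bounds of this order for square Gaussian matrices are due to Szarek [20]. We adapt the row-deletion argument of Tao and Vu [21] to the weight $\Delta$.

Delete the last $k$ rows of $J$, where $0\le k<j$. Let $d_i$ be the distance from the $i$th remaining row to the span of the other remaining rows. The numbers $d_i^{-2}$ are the diagonal entries of the inverse Gram matrix of those rows. By interlacing,
$$(j-k)\,\sigma_j^{-2}\le\sum_{i\le n-k}d_i^{-2}.$$

Write $J$ as the sum of two independent matrices, one of which has independent $N(0,b^2/2)$ entries. Condition on the other summand and on all rows of $J$ except row $i$. Then $\Delta(J)$ is a constant times $e_i$, the distance from row $i$ to the span of all the other rows. Also $d_i^2=e_i^2+f_i^2$, where $e_i$ and $f_i$ are the norms of independent isotropic Gaussian vectors of dimensions $2$ and $k$. A nonzero mean makes such a norm stochastically larger. Hence, conditionally,
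$$\mathbb E\,e_i^{-1}\le\frac2{b^2}\,\mathbb E\,e_i,\qquad \mathbb E\bigl[e_id_i^{-2}\bigr]\le\mathbb E\,e_i\;\mathbb E f_i^{-2}\le\frac{2\,\mathbb E\,e_i}{(k-2)b^2}\quad(k\ge3).$$
The first inequality uses the fact that a $\chi_2$ variable and its reciprocal both have mean $\sqrt{\pi/2}$.

Thus $\mathbb E_*d_i^{-2}\le2/b^2$ for $k=0$, and $\mathbb E_*d_i^{-2}\le2/((k-2)b^2)$ for $k\ge3$. For $j\le7$, take $k=0$. For $j\ge8$, take $k=\lfloor j/2\rfloor+1$, so that $(j-k)(k-2)\ge j^2/8$. This proves (4.2). Consequently
$$\mathbb E_*\sum_j\sigma_j^{-1}\le\frac{4L\sqrt n}{b},\tag{4.3}$$
and (4.1) gives (i).

For (ii), condition only on the rows other than row $i$. Since row $i$ is centered, $\mathbb E\,e_i^3\le3\sqrt2\,b^2\,\mathbb E\,e_i$, and so $\mathbb E_*e_i^2\le5b^2$. With reweighted probability at least $1/2$ we then have $\sum_ie_i^2\le10nb^2$, which implies
$$\sum_j\sigma_j^{-2}=\sum_ie_i^{-2}\ge\frac{n}{10b^2}.$$
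By (4.2), with reweighted probability at least $3/4$ we have $\sum_{j>1280}\sigma_j^{-2}\le n/(20b^2)$. When both events occur, $\sigma_1^{-1}\ge\sqrt n/(160b)$. Hence $\mathbb E_*\sigma_1^{-1}\ge\sqrt n/(640b)$. Together with (4.1) and (4.3), this gives (ii). □

In (i), the perturbation leaves $\gamma$ unchanged and no condition number appears. Averaged over length, the leading term of (2.7) is then, up to logarithms, the price of one finite-difference Jacobian per length $\delta/\gamma$. The theorem does not bound the length itself; smoothed bounds on path length are given in [2].

In (ii), recall that $\mathcal T$ governs the function values used by Algorithm 2.1, while by Corollary 3.4 $\mathcal C$ governs the full Jacobians that any certificate needs. In this averaged sense, a Jacobian is worth only polylogarithmically many function values.

Three limitations should be kept in view. (1) We have not analyzed rounding errors or run numerical experiments, and the constants are far from practical. (2) The lower bounds concern certainty, and they do not apply to methods that may err with small probability. (3) We do not know whether the logarithmic factors in (1.3) can be removed.

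**Appendix.** Hypothesis 1.2(i) is assumed throughout. We begin with standard facts about the zero set near a point of full rank.

PROPOSITION A.1. *Let $y\in\Omega$, $J=F'(y)$, $\sigma=\sigma_1(y)>0$ and $0<r\le\sigma/(4\gamma)$. Let $U=\Omega\cap B[y,r]$, and let $\Pi$ be the orthogonal projection onto the null space of $J$.*

*(i) $F'$ has rank $n$ on $U$. If $d$ is a difference of two zeros in $U$, or a null vector of $F'(x)$ with $x\in U$, then $|\Pi d|\ge0.96|d|$. If $m=1$, then $\tau(x)^T\tau(y)\ge0.96$ on $U$.*

*(ii) If $F(y)=0$ and $B[y,r]\subseteq\Omega$, then every zero in $B[y,r/2]$ is joined to $y$ by a path of zeros.*

*(iii) If $T$ has $m$ orthonormal columns, $|JT|\le\sigma/4$ and $T^Td=0$, then $|d|\le\frac43|J^+Jd|$.*

*Proof.* On the convex set $U$ we have $|F'(x)-J|\le\sigma/4$. So the rank is $n$, and in both cases of (i), $|Jd|\le\sigma|d|/4$. Hence $|(I-\Pi)d|\le|d|/4$, which gives $|\Pi d|\ge0.96|d|$. The sign of $\tau(x)^T\tau(y)$ follows by continuity.

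For (ii), let $w$ be a null vector of $J$ with $|w|\le r/2$. The map $v\mapsto v-J^+F(y+w+v)$ is a contraction, with constant $1/4$, of $\{v:\Pi v=0,\ |v|\le r/2\}$ into itself. Its fixed point gives a zero $z(w)\in U$ with $\Pi(z(w)-y)=w$. By (i), $z(w)$ is the only such zero and depends continuously on $w$. Every zero in $B[y,r/2]$ is some $z(w)$, and $t\mapsto z(tw)$ is the required path.

For (iii), note that $|(I-\Pi)T|\le1/4$. The ranges of $T$ and $\Pi$ have equal dimension, so $|\Pi(I-TT^T)|\le1/4$ as well. Hence $|J^+Jd|=|d-\Pi d|\ge\frac34|d|$. □

PROPOSITION A.2. *Let $J=F'(x)$ and $|I-JK|\le1/4$. Then $S=\operatorname{solve}(Y)$ satisfies $|JS-Y|\le\epsilon|Y|$ and $|S|\le3|K||Y|$.*

*Proof.* We have
$$Y-JS^{(t+1)}=(I-JK)(Y-JS^{(t)})+JK(Y^{(t)}-JS^{(t)})$$
and $|JK|\le5/4$. By induction, $|Y-JS^{(t)}|\le2^{-t}|Y|$. Then $|S^{(t+1)}-S^{(t)}|\le\frac65\,2^{-t}|K||Y|$, and summation gives the second bound. □

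Call state $k$ *valid* if it has the following three properties.

First, the refreshed levels are accurate and not too large: for $i<\ell_k$,
$$|F'(x_k)K_kW_k^i-W_k^i|\le\frac1{8\sqrt L},\qquad\sigma_{2^i}(x_k)\,|K_kW_k^i|\le2 .\tag{A.1}$$

Second, each level was refreshed nearby: for each $i$ there is $a\le k$ with $\ell_a>i$, $W_k^i=W_a^i$, $K_kW_k^i=K_aW_a^i$, and
$$|x_k-x_a|\le\max(0,\,i+1-\ell_k)\,\rho,\qquad\text{where }\rho=\frac{\theta}{\gamma\sqrt L\,|K_kW_k^i|}.\tag{A.2}$$

Third, for some $y_k$ in the component $Z$ of $F^{-1}(0)$ through $x_0$,
$$|F(x_k)|\le\frac{\theta h_k}{\mu_k},\qquad|F'(x_k)T_k|\le\frac\theta{\mu_k},\qquad|x_k-y_k|\le\theta h_k .\tag{A.3}$$

PROPOSITION A.3. *Suppose that states $0,\dots,k$ have the first two properties. Then $|K_k|\le\mu_k$, and every $x\in B_k\cap\Omega$ satisfies (2.3) and $\sigma_1(x)\ge3/(4\mu_k)$.*

*Proof.* A matrix made of $L$ column blocks has norm at most $\sqrt L$ times the largest block norm. Applied to $K_kW_k$, this gives $|K_k|\le\mu_k$.

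Fix $i$, and take $a$ and $\rho$ from (A.2). Since $h_k\le\rho$, we have $|x-x_a|\le(L+4)\rho$, and so
$$\gamma|x-x_a|\,|K_kW_k^i|\le\frac{(L+4)\theta}{\sqrt L}\le\frac1{20\sqrt L}.$$
Together with (A.1) for state $a$, this gives
$$|(I-F'(x)K_k)W_k^i|\le\frac1{4\sqrt L},\qquad\sigma_{2^i}(x)\,|K_kW_k^i|\le3 .$$
The first inequality, taken over all levels, gives $|I-F'(x)K_k|\le1/4$, and therefore $\sigma_1(x)\ge3/(4\mu_k)$. The second, with the monotonicity of $\sigma_j$ in $j$, gives $\sigma_{2^i}(x)\mu_k^i\le3\sqrt L$. The last two bounds are the bounds on $h_k$ and $r_k^i$ in (2.3). □

PROPOSITION A.4. *Suppose that states $0,\dots,k$ are valid and $B_k\subseteq\Omega$. Write $h=h_k$ and $\mu=\mu_k$. For $z\in D_k$, the iteration $z^{(0)}=z$, $z^{(t+1)}=z^{(t)}-K_kF(z^{(t)})$ stays within $7\theta h$ of $z$ and converges to a zero $c_k(z)$, with*
$$|F(z^{(t)})|\le5\cdot4^{-t}\theta h/\mu,\qquad|z^{(t)}-c_k(z)|\le7\cdot4^{-t}\theta h .$$
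*The map $c_k$ is continuous. Every zero in $B[x_k,2h]$ is within $10\theta h$ of $D_k$.*

*Proof.* Since $\gamma h=\theta/\mu$, (A.3) gives
$$|F(z)|\le\theta h/\mu+2\theta h/\mu+2\gamma h^2=5\theta h/\mu .$$
As long as the iterates stay in $B_k$, the bound $|I-F'K_k|\le1/4$ shows that each step divides the residual by at least $4$. Step $t$ has length at most $5\cdot4^{-t}\theta h$, and these lengths sum to less than $7\theta h$. So the iterates do stay in $B_k$, and they converge uniformly in $z$ with the stated bounds.

Now let $y\in B[x_k,2h]$ be a zero, and put $z=x_k+T_kT_k^T(y-x_k)\in D_k$. Expanding $F(y)=0$ about $x_k$ and using (A.3), we get $|F'(x_k)(y-z)|\le5\theta h/\mu$. Proposition A.1(iii) and $\sigma_1(x_k)\ge3/(4\mu)$ then give $|y-z|\le\frac{16}9\cdot5\theta h\le10\theta h$. □

THEOREM A.5. *Let $x_0$ be a regular zero. State $0$ is valid. If states $0,\dots,k-1$ are valid and their balls lie in $\Omega$, and step 1 selects $p$ and $z$, then state $k$ is well defined and valid, with $y_k=c_p(z)$. Moreover, $c_p(D_p)\subseteq Z$ for every $p<k$.*

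*Proof.* For state $0$ all errors vanish and $|K_0W_0^i|=1/\sigma_{2^i}(x_0)$. We take $a=0$ and $y_0=x_0$.

For any $p<k$, the set $c_p(D_p)$ is connected and contains $c_p(x_p)$, which is within $8\theta h_p$ of $y_p$. Proposition A.1(ii), with $r=h_p$, gives $c_p(D_p)\subseteq Z$.

Now let $p$ be the index chosen in step 1, and put $J=F'(x_k)$ and $\mu=\mu_p$. Proposition A.4 gives $|x_k-x_p|\le3h_p$. So all evaluations take place in $B_p$, and Proposition A.2 applies with $K=K_p$.

*The tangent step.* We have $|JT_p|\le\theta/\mu+3\gamma h_p=4\theta/\mu$, so $|Y|\le5\theta/\mu$. Hence $|\operatorname{solve}(Y)|\le15\theta$ and $|J(T_p-\operatorname{solve}(Y))|\le6\epsilon\theta/\mu$. The singular values of $T_p-\operatorname{solve}(Y)$ are at least $0.85$, so
$$|JT_k|\le8\epsilon\theta/\mu .\tag{A.4}$$

*Property (A.1).* By Proposition A.2 and (A.4),
$$|JS-W|\le\epsilon+(8\epsilon\theta/\mu)(3\mu)\le2\epsilon\le\frac1{16\sqrt L}.$$
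Since $K_kWV=SV$, the first inequality of (A.1) follows.

The columns of $S$ are orthogonal to those of $T_k$, and $|JT_k|\le\sigma_1(x_k)/4$. Proposition A.1(iii) therefore gives $|Sv|\le\frac43|J^+(JS)v|$ for every $v$. By the minimax principle, the $j$th largest singular value of $S$ is at most
$$\frac43\cdot\frac{|JS|}{\sigma_j(x_k)}\le\frac2{\sigma_j(x_k)} .$$
For $i<\ell_k$, the choice of $V$ makes $|K_kW_k^i|$ equal to the $2^i$th largest singular value of $S$. This proves the second inequality of (A.1).

*Property (A.2).* For $i<\ell_k$, take $a=k$. For $i\ge\ell_k$, the update leaves $W_q^i$ and $K_qW_q^i$ unchanged, and we keep the $a$ and $\rho$ of state $q$. Step 4 gives $|x_k-x_q|\le r_q^{\ell_k}\le\rho$ and $\ell_q\ge\ell_k+1$. Hence $|x_q-x_a|\le(i-\ell_k)\rho$, and so $|x_k-x_a|\le(i+1-\ell_k)\rho$.

*Property (A.3).* Proposition A.3 now applies to both states $p$ and $k$ at the point $x_k$. It gives $h_p\le4\sqrt L\,h_k$, or equivalently $1/\mu_p\le4\sqrt L/\mu_k$. By Proposition A.4 and (A.4),
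$$|F(x_k)|\le80L\epsilon^2\,\frac{\theta h_k}{\mu_k},\qquad|JT_k|\le32\sqrt L\,\epsilon\,\frac\theta{\mu_k},\qquad|x_k-y_k|\le28\sqrt L\,\epsilon^2\,\theta h_k .$$
Since $\epsilon\le1/(32\sqrt L)$, (A.3) follows. □

PROPOSITION A.6. *In the arc case, let Hypothesis 1.2 hold and let $\beta\ge12\gamma$. Then $\beta\,\mathcal C\le18P_1(\beta)$. If every ball of radius $r$ contains at most length $\kappa r$ of $M$, then $\beta\int_Mds/\sigma_j\le6\kappa P_j(\beta)$ for every $j$.*

*Proof.* Take $P_j(\beta)$ points of $M$ whose balls are disjoint. By maximality, for each $y\in M$ one of these points, $z$, satisfies $|y-z|<(\sigma_j(y)+\sigma_j(z))/\beta$. Since $\sigma_j$ is $\gamma$-Lipschitz, it follows that
$$\tfrac12\sigma_j(z)\le\sigma_j(y)\le2\sigma_j(z),\qquad|y-z|\le3\sigma_j(z)/\beta .$$
The points $y$ assigned to one $z$ thus contribute at most $6\kappa/\beta$ to the integral, which proves the second assertion.

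For $j=1$, the radius $r=3\sigma_1(z)/\beta$ is at most $\sigma_1(z)/(4\gamma)$. By Proposition A.1(i), the zeros in $B[z,r]$ project injectively onto the tangent line at $z$, with speed at least $0.96$. Their length is therefore at most $3r$, and the same argument applies with $\kappa=3$. □
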